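# Sharp Limits on the Consistency of the Indirect Maximum Entropy Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The indirect maximum entropy method selects a kernel bandwidth by matching the distribution of the leave-one-out probability integral transforms to a marginal of the uniform distribution on a permutohedron. This paper finds sharp limits on its consistency, for continuous symmetric non-negative kernels with sub-Gaussian tails and for global minimisers of the proposed criteria.

The Cramér–von Mises bandwidth with weight $\{t(1-t)\}^{\alpha-1}$ and trimming constant $\epsilon$ is consistent for all Hölder densities of order $s\le1$ if and only if $\epsilon=0$, $0<\alpha\le1/2$ and $s>1/2$. The previously recommended Anderson–Darling bandwidth lies outside this range. With trimming it fails for exponential data and for a normal mixture. Without trimming it fails for uniform and Cauchy data. Two four-moment estimators fail at a standard normal mixture.

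No selector that matches a fixed smooth non-linear moment at the root-$n$ rate is consistent for all densities in $L^p$ when $p<6/5$. Matching the variance attains $p=6/5$.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution function (d.f.) $F$ with density $f$. Given a kernel $k$ with d.f. $K$ and a bandwidth $b$, the density estimate and the leave-one-out probability integral transforms are

$$\hat f(x;b)=\frac1{nb}\sum_{i}k\Big(\frac{x-X_i}b\Big),\qquad V_i(b)=\frac1{n-1}\sum_{j\ne i}K\Big(\frac{X_i-X_j}b\Big).$$

Oryshchenko (2016) observed that the vector of transforms lies in the permutohedron $\Pi_n$, the convex hull of the permutations of $(0,1,\dots,n-1)/(n-1)$. Let $L_n$ and $l_n$ be the d.f. and density of one coordinate of a uniform point of $\Pi_n$. His *indirect maximum entropy* (iMaxEnt) bandwidth brings the empirical d.f. $G_b$ of the $V_i(b)$ as close as possible to $L_n$.

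That paper measures closeness by a weighted Cramér–von Mises (CvM) discrepancy, by moment equations, or by Neyman's smooth statistic. Subject to a conjecture on $l_n$, it argues that the bandwidth is of order $n^{-1/4}$. It recommends the Anderson–Darling (AD) weight on the strength of simulations. It also reports a competing minimum at $b=0$ in finite samples, and unduly small four-moment bandwidths for one of its test densities.

The present paper shows that both difficulties persist as $n\to\infty$, even for normal mixtures, and identifies exactly which of the proposed CvM weights escape them. It then gives two lower bounds on what a modified method could achieve. No regular weight can handle all Hölder densities of order $1/2$. No criterion that fits a fixed smooth non-linear moment at the root-$n$ rate can handle all of $L^p$ for $p<6/5$. Both exponents are sharp.

The closest earlier analysis is that of Mildenberger (2011). He studies the discrepancy principle, which prescribes the distance between the smoothed and empirical d.f.'s, and shows that its consistency depends on a Hölder condition on $F$. Infinite peaks serve as counterexamples there and, for least squares cross-validation, in Devroye (1989). Theorem 4 borrows that idea. The Cauchy example uses extreme spacings, as Schuster and Gregory (1981) did for likelihood cross-validation.

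The failures at normal mixtures have a different cause, a reversal of sign in the term that is supposed to reward smoothing. The Hölder threshold involves the term of order $b/n$ that defeats the criterion of Sarda (1993); see Altman and Léger (1995) and Oryshchenko (2016, Appendix B).

Section 2 states the results, Section 3 compares one of them with the existing simulations, and Section 4 discusses their scope. The proofs are in the appendices. No conjecture is assumed, since the required behaviour of $l_n$ is derived as an auxiliary step in Appendix A.

**Notation.** Put $N=n-1$, $v_i=(i-1)/N$, $\tau(v)=v(1-v)$, $\bar K=1-K$, $h(z)=K(z)-\mathbf 1\{z>0\}$ and $\mu_2=\int z^2k(z)dz$. The empirical measure is $F_n$, and $\phi,\Phi$ are the standard normal density and d.f. For $0<s\le1$, $\mathcal C^s$ is the class of densities with $\sup_{x\ne y}|f(x)-f(y)|/|x-y|^s<\infty$. Such densities are bounded, so the classes decrease with $s$. Positive constants $c,C$ do not depend on $n$ or $b$.

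## 2 Main results

### 2.1 Assumptions

The first assumption is in force throughout. It covers the Gaussian and Epanechnikov kernels.

**Assumption 1.** The kernel is a continuous symmetric probability density with $k(z)\le Ce^{-cz^2}$.

**Assumption 2** (regular weight). The function $\psi:(0,1)\to[0,\infty)$ is positive on some interval and continuously differentiable outside a finite set. For some $a\in(0,1/4]$ it satisfies $\psi+\tau|\psi'|\le C\tau^{a-1}$.

Bandwidths range over $[0,\infty]$. By continuity, $V_i(\infty)=1/2$ and the $V_i(0)$ are a permutation of the $v_i$. The results hold for every measurable choice of a global minimiser.

A *window* is a deterministic sequence $R_n=[M_n/n,\delta_n]$ with $M_n\to\infty$ and $\delta_n\to0$. A selector $\hat b$ is *consistent* at $f$ if $P(\hat b\in R_n)\to1$ for some window. It *fails* at $f$ if $P(\hat b\in R_n)\to0$ for every window.

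Consistency means that $\hat b\to0$ and $n\hat b\to\infty$ in probability. This implies $\|\hat f(\cdot;\hat b)-f\|_1\to0$ in probability (Devroye and Györfi, 1985, Chapter 6, Theorem 1). Failure has the opposite consequence, the error being defined as 2 when $\hat b\in\{0,\infty\}$.

**Lemma 1.** If $\hat b$ fails at $f$, then $P(\|\hat f(\cdot;\hat b)-f\|_1\le\eta_n)\to0$ for every sequence $\eta_n\to0$. □

### 2.2 Minimum Cramér–von Mises estimators

Let $\hat b_\psi$ minimise

$$\omega^2(b)=\int_0^1(G_b-L_n)^2\,\psi(L_n)\,dL_n .$$

The weights proposed by Oryshchenko are

$$\psi_{\alpha,\epsilon}=\tau^{\alpha-1}\mathbf 1_{[\epsilon,1-\epsilon]},\qquad\alpha\ge0,\quad0\le\epsilon<1/2.$$

All are regular except the untrimmed AD weight $\psi_{0,0}$.

**Theorem 1.** Let $\psi=\psi_{\alpha,\epsilon}$ and $0<s\le1$. Then $\hat b_\psi$ is consistent at every $f\in\mathcal C^s$ if and only if

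$$\epsilon=0,\qquad0<\alpha\le1/2,\qquad s>1/2 .$$

In that case, for each $f\in\mathcal C^s$ there are $c,C$ such that

$$P\big(cn^{-1/(4s)}\le\hat b_\psi\le Cn^{-1/4}\big)\to1,$$

and for some $f\in\mathcal C^s$ the bandwidth has exact order $n^{-1/(4s)}$. □

Necessity follows from explicit examples.

**Theorem 2.**

(a) For every regular $\psi$, $\hat b_\psi$ fails at some $f\in\mathcal C^{1/2}$. This $f$ can be chosen with $\sup|f/\phi-1|$ arbitrarily small.

(b) Suppose that $\psi$ is regular and that $(1-2v)\tau(v)^{1/2}\psi(v)$ is not non-increasing on its points of continuity. Then $\hat b_\psi$ fails at a mixture of two normal densities. This applies to every bounded regular weight.

(c) For $\psi_{\alpha,\epsilon}$ with $\epsilon>0$, $\hat b_\psi$ fails at the exponential density.

(d) For $\psi_{0,0}$, $\hat b_\psi$ fails at the Cauchy density and at the uniform density. □

Normal mixtures and the Cauchy density satisfy all the smoothness assumptions of the original paper.

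The transition at $s=1/2$ is discontinuous. For the weights admitted by Theorem 1, the worst-case order approaches $n^{-1/2}$ as $s\downarrow1/2$. The upper bound $Cn^{-1/4}$ is proved on all of $\mathcal C^{1/2}$, so at the density in (a) the bandwidth drops to $O_p(n^{-1})$.

To describe the mechanism, define

$$\lambda(v)=\frac8{3\sqrt{2\pi}}(1-2v)\tau(v)^{1/2},\quad w=\lambda\psi,\quad g(v)=\frac{\mu_2}4f(F^{-1}(v))^2,\quad A=-\int_{(0,1)}g\,dw .$$

Fix a non-degenerate compact interval $J$ inside an open interval on which $\psi\ge c_0>0$. Let $\beta_b(x)=\int h((x-y)/b)\,dF(y)$ be the bias of the kernel d.f. estimate, and put

$$B(b)=\int_{\{F\in J\}}\beta_b^2\,dF,\qquad D=\int h^2\int_{\{F\in J\}}f^2 .$$

**Assumption 3.** Either (i) $f\in\mathcal C^{1/2}$, or (ii) $\psi$ vanishes near 0 and 1, while $f$ is bounded and locally Hölder of order $1/2$ on $\{0<F<1\}$.

**Lemma 2.** Under Assumptions 1–3, uniformly over any window,

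$$\omega^2(b)-\omega^2(0)\ \ge\ \frac{c_0}6\Big(B(b)+\frac{Db}n\Big)-\big(2A+o_p(1)\big)\frac{b^2}{\sqrt n}.\qquad\square$$

Only the last term can favour smoothing. Its coefficient is taken to be positive in Oryshchenko (2016, Section 2.3.1), but $A<0$ when $f$ has a sufficiently sharp peak at a quantile where $w$ increases. Even when $A>0$, the first two terms prevail if $B(b)/b^3$ is large, because their sum is at least $2\{DbB(b)/n\}^{1/2}$. This is the origin of the exponent $1/2$.

### 2.3 Moment-based estimators and the Neyman smooth test

Let $\rho_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $m_{j,n}$ be the central moments of $l_n$. The two four-moment estimators minimise

$$\mathcal S(b)=\gamma_b^{\mathsf T}\Omega_b^{-1}\gamma_b,\qquad\gamma_b=\int q_n\,dG_b .$$

For the Neyman estimator (NSm-4), $q_n=(\rho_j\circ L_n)_{j=1}^4$ and $\Omega_b=I$. For the continuously updating estimator (CUE-4), $q_n(v)=((v-1/2)^j-m_{j,n})_{j=2}^4$ and $\Omega_b=\int q_nq_n^{\mathsf T}dG_b$.

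**Theorem 3.** NSm-4 and CUE-4 fail at every $f\in\mathcal C^{1/2}$ such that

$$\int(2F-1)^2f^3<\frac1{15}\int f^3 .$$

In particular, they fail at the kurtotic mixture $\frac23N(0,1)+\frac13N(0,10^{-2})$ of Marron and Wand (1992). □

### 2.4 A lower bound for general criteria

**Theorem 4.**

(a) Let $\zeta\in C^2[0,1]$ be non-affine. There is a density $f\in\bigcap_{1\le p<6/5}L^p$ at which every selector satisfying

$$\int\zeta\,d(G_{\hat b}-L_n)=O_p(n^{-1/2})\tag{1}$$

fails.

(b) Any solution of $n^{-1}\sum_i(V_i(b)-1/2)^2=m_{2,n}$ is consistent at every density in $L^{6/5}$. □

Lemma A.1 gives $\sup|G_0-L_n|=O(n^{-1/2})$. Hence (1) asks only that one moment be fitted to the order already achieved without smoothing. Comparison with $b=0$ shows that it holds, for a suitable $\zeta$, for the minimisers of the Kolmogorov distance, the Wasserstein distances, every regular CvM criterion, and the Neyman statistic of any fixed order at least two. The selector in (b) also satisfies (1), so its range of $L^p$ classes is the best possible among all such rules.

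## 3 Comparison with simulation evidence

The supplement to Oryshchenko (2016) reports median bandwidths for the standardised kurtotic mixture. The condition in Theorem 3 is invariant under rescaling, so the theorem applies.

| Estimator | Median, $n=100$ | Median, $n=1000$ | $n\times$ median |
|---|---|---|---|
| NSm-4 | 0.0091 | 0.0010 | 0.9, 1.0 |
| CUE-4 | 0.0271 | 0.0026 | 2.7, 2.6 |

For both estimators $n\hat b$ is nearly unchanged when the sample grows tenfold, in agreement with the theorem.

## 4 Concluding remarks

Among the proposed CvM criteria, only the untrimmed ones with $0<\alpha\le1/2$ are consistent for all Lipschitz densities. The variance equation is consistent on a much larger class, and cannot be improved on the $L^p$ scale by any rule satisfying (1).

The results are asymptotic and do not indicate the sample size at which a very small trimming constant begins to matter. They also do not cover a local minimum chosen by inspection. In every CvM and four-moment counterexample, however, the whole window is beaten by a bandwidth outside it, with probability tending to one.

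# Appendices

## A Uniform distribution over a regular permutohedron

**Lemma A.1.** The density $l_n$ is symmetric about $1/2$ and log-concave, and

$$e^{-1}\le l_n\le3,\qquad|l_n-1|+\tau|l_n'|\le C\min\{1,(n\tau)^{-1/2}\}.$$

Moreover, $\sqrt n(1-l_n)\to\lambda'$ pointwise on $(0,1)$. Consequently $\lambda_n(v)=\sqrt n(v-L_n(v))$ satisfies $|\lambda_n|\le C\tau^{1/2}$ and converges uniformly to $\lambda$.

**Proof.** Symmetry and log-concavity hold for the marginals of any centrally symmetric convex body. By Oryshchenko (2016, Lemma 3 and Appendix A), $l_n$ is continuous and piecewise polynomial on $[0,1]$, with $l_n(0)=(1-1/n)^{n-2}\ge e^{-1}$. If $H=l_n(1/2)$, log-concavity gives $1\ge(H-e^{-1})/(1+\log H)$. Hence $H\le3$.

*A representation.* The polytope $N\Pi_n$ has volume $n^{n-2}$ after projection along one coordinate. It is the image of the cube of $(p_{ij})_{i<j}\in[0,1]^{\binom n2}$ under $y_i=\sum_{j\ne i}p_{ij}$, where $p_{ji}=1-p_{ij}$. The following is a form of its classical tiling (Shephard, 1974).

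Choose costs $c_{ij}=-c_{ji}$ with non-zero sum around every cycle. For a spanning tree of the complete graph, solve $z_i-z_j=c_{ij}$ on its edges. Set $p_{ij}=\mathbf 1\{c_{ij}<z_i-z_j\}$ off the tree, and let the tree coordinates range over $[0,1]$. The image is a parallelepiped of unit volume.

Each such $p$ uniquely minimises $\sum_{i<j}c_{ij}p_{ij}$ given $y$, because $\sum_{i<j}(z_i-z_j)p_{ij}$ is determined by $y$. The $n^{n-2}$ parallelepipeds therefore have disjoint interiors and tile $N\Pi_n$.

Take $c_{1j}=j$ and the remaining costs very small. Deleting vertex 1 from a uniform tree leaves a forest. Given the forest, each component $\mathcal K$ is attached to vertex 1 at an independent uniform vertex $r\in\mathcal K$. For the other $j\in\mathcal K$ we have $p_{1j}=\mathbf 1\{j<r\}$. Thus $\mathcal K$ contributes to $y_1$ a uniform variable on $[0,|\mathcal K|]$.

Write $Y_N$ for $y_1$, so that $Y_N/N$ has density $l_n$, and put $Y_0=0$. By Cayley's formula, the component containing vertex 2 has $N-m$ vertices with probability

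$$\pi_m=\binom{N-1}m\frac{(N-m)^{N-m-1}(m+1)^{m-1}}{(N+1)^{N-1}},\qquad0\le m<N .$$

Given this event, $Y_N$ is distributed as $(N-m)U+Y_m$, where $U$ is an independent uniform variable on $[0,1]$. Stirling's formula gives

$$\pi_m\le\frac{CN^{1/2}}{(m+1)^{3/2}(N-m)^{1/2}},\qquad N^{3/2}\pi_m\to\frac{x^{-3/2}(1-x)^{-1/2}}{\sqrt{2\pi}}\quad\text{as }\frac mN\to x\in(0,1).$$

*Bounds.* Let $v\le1/2$ and $x=m/N$. The conditional density of $Y_N/N$ at $v$ is at most $\min\{1/(1-x),3/x\}\le6$. It equals $1/(1-x)$ when $x\le v$. Therefore

$$|l_n(v)-1|\le5\sum_m\pi_m\min\{1,m/(Nv)\}\le C(nv)^{-1/2}.$$

The derivative bound follows from $0\le(\log l_n)'(v)\le(2/v)\log\{l_n(v)/l_n(v/2)\}$.

*The limit.* These bounds show that $Y_m/m$ is asymptotically uniform. The conditional density thus converges to that of $(1-x)U+xU'$, with $U'$ another independent uniform variable. For $x,v\le1/2$ this density is $\min(v,x)/\tau(x)$. Dominated convergence, followed by pairing $x$ with $1-x$, gives

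$$\sqrt{2\pi n}\,(l_n(v)-1)\to I(v)=\int_0^{1/2}\Big(\frac{\min(v,x)}{\tau(x)}-1\Big)\tau(x)^{-3/2}dx .$$

We have $I''=-\tau^{-5/2}$, $I'(1/2)=0$ and $\int_0^{1/2}I=0$. The function $-\sqrt{2\pi}\lambda'=-\frac83(\frac12\tau^{-1/2}-4\tau^{1/2})$ has the same three properties, so it equals $I$. ∎

## B The leave-one-out estimates

### B.1 Identities

The $V_i(b)$ are ordered like the $X_i$. Put $d_i=V_i(b)-V_i(0)$, and let $d_{(i)}=V_{(i)}(b)-v_i$ be the value belonging to $X_{(i)}$. Define

$$T_b(v)=\int_0^v(G_0-G_b),\qquad S_j=\frac1n\sum_{i\le j}d_{(i)}=\frac1{nN}\sum_{i\le j}\sum_{l>j}\bar K\Big(\frac{X_{(l)}-X_{(i)}}b\Big),$$

and $\bar T_b(v)=S_{nG_0(v)}$.

With $P_j=n^{-1}\sum_{i\le j}(v-v_i)$, we have $\int_0^vG_b=\max_j(P_j-S_j)$, attained at $j=nG_b(v)$. Hence $T_b$ is non-decreasing in $b$, and

$$0\le S_{nG_b(v)}\le T_b(v)\le\bar T_b(v),\qquad T_b\le C(\tau^2+\tau/n).\tag{B.1}$$

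The last bound uses $|G_0(v)-v|\le1/n$ and $T_b(0)=T_b(1)=0$. If $\zeta'$ is Lipschitz, integration by parts gives

$$\int\zeta\,d(G_0-G_b)=\int\zeta''T_b .\tag{B.2}$$

In particular, $2\int T_b=-n^{-1}\sum_i d_{(i)}(v_i+V_{(i)})$. Summation by parts and $\int\bar T_b=N^{-1}\sum_jS_j$ then yield

$$\int(\bar T_b-T_b)=\frac1{2n}\sum_id_i^2,\qquad\int T_b\ge\frac12\int\bar T_b .\tag{B.3}$$

Put $\psi_n=\psi(L_n)l_n$ and $w_n=\lambda_n\psi_n$. Expanding the square in $\omega^2$ gives the exact decomposition

$$\omega^2(b)=\kappa_n+Q(b)-2n^{-1/2}\Lambda(b),\tag{B.4}$$

where $\kappa_n$ does not depend on $b$, and

$$Q(b)=\int(G_b(v)-v)^2\psi_n(v)\,dv,\qquad\Lambda(b)=\int(G_0-G_b)w_n=-\int T_b\,dw_n .$$

By Lemma A.1, $\tau(L_n)\asymp\tau$ and

$$|w_n'|\le C\tau^{a-3/2},\qquad w_n'\to w'\ \text{ a.e.}\tag{B.5}$$

The finitely many jumps of $w_n$ converge in position and size to those of $w$. Formulae (B.4) and (B.5) also hold for $\psi_{0,0}$, with $a=0$.

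Let $t_i=(i-1/2)/n$. The derivative of $Q$ with respect to $V_{(i)}$ is $2n^{-1}(V_{(i)}-t_i)\psi_n(V_{(i)})$. Integrating from the configuration $(t_i)$ gives

$$Q(b)\ge\frac2n\sum_i\int_{t_i}^{V_{(i)}}(v-t_i)\psi_n(v)\,dv\ge\frac1n\sum_i\nu_i\Big(\frac{d_{(i)}^2}2-\frac1{n^2}\Big),\tag{B.6}$$

whenever $0\le\nu_i\le\psi_n$ between $t_i$ and $V_{(i)}$.

### B.2 The linear term

Let $\ell=n^{-1}\log^2n$. Let $\mathcal E_n$ be the event that

$$|F_n(I)-F(I)|\le\sqrt{\ell F(I)}+\ell\quad\text{for all intervals }I.$$

Bernstein's inequality, applied to the intervals with endpoints at the $j/n$ quantiles, gives $P(\mathcal E_n)\to1$. Since

$$d_i=\frac nN\int_0^\infty k(z)\{F_n((X_i,X_i+bz))-F_n((X_i-bz,X_i))\}\,dz,$$

on $\mathcal E_n$ we have

$$\max_i|d_i|+\sup_v|G_b(v)-v|\le\begin{cases}C(b+\ell)&\text{if $f$ is bounded},\\ C(b^{1+s}+\sqrt{b\ell}+\ell)&\text{if }f\in\mathcal C^s.\end{cases}\tag{B.7}$$

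Similarly, with $x=X_{(j)}$,

$$\begin{aligned}S_j&=\frac nN\int_0^\infty k(z)\,(F_n\otimes F_n)\{(y,y'):y\le x<y'<y+bz\}\,dz\\&\le2\int_0^\infty k(z)F_n([x-bz,x+bz])^2dz .\end{aligned}\tag{B.8}$$

**Lemma B.1.** Let Assumptions 1–3 hold and let $\delta_n\to0$. The following hold uniformly over samples in $\mathcal E_n$.

(a) If $u_n\to v\in(0,1)$ and $n^{-3/4}\le b\le\delta_n$, then $T_b(u_n)/b^2\to g(v)$.

(b) Uniformly in $b\le\delta_n$, $\Lambda(b)=(A+o(1))b^2+O(n^{-3/2})$.

**Proof.** It suffices to argue along arbitrary sequences of samples and bandwidths.

(a) If $j/n\to v$, then $f(X_{(j)})\to f(F^{-1}(v))$. This remains true when $F$ is flat at level $v$, since $f$ then vanishes on that interval. As $\ell/b\to0$, the measures $b^{-1}F_n(X_{(j)}+b\,\cdot)$ converge on bounded intervals to $f(F^{-1}(v))$ times Lebesgue measure.

The rescaled triangle in (B.8) has area $z^2/2$, and its rescaled mass is at most $C(1+z)^2$. Thus $S_j/b^2\to g(v)$. Now apply (B.1) and (B.7).

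(b) Suppose that $f\in\mathcal C^{1/2}$. Then $f\ge f(x)/2$ within distance $cf(x)^2$ of $x$, whence

$$f\le C\tau(F)^{1/3}.\tag{B.9}$$

In particular, $A$ is finite. For $j=nG_0(v)$ we have $\tau(F(X_{(j)}))\le C(\tau(v)+\ell)$. Put $r^2=b^3+\ell^2$, so that $b^2\ell^{2/3}\le r^2$. Then (B.8) and the Hölder condition give $T_b\le C(b^2\tau^{2/3}+r^2)$. Together with (B.1), this yields

$$T_b\le C\{b^2\tau^{2/3}+r\min(r,\tau)\}.$$

By (B.5), for small $\eta$ the set $\{\tau<\eta\}$ contributes to $|\Lambda(b)|$ at most

$$C(\eta^{1/6}b^2+r^{3/2+a})\le C(\eta^{1/6}b^2+b^{9/4}+n^{-3/2}).$$

Under Assumption 3(ii), this set contributes nothing.

In both cases $T_b\le C(b^2+\ell^2)$ by (B.8). For $b\ge n^{-3/4}$, apply (a) and bounded convergence on $\{\tau\ge\eta\}$, including the jumps, and then let $\eta\to0$. For smaller $b$, the same bounds give $\Lambda(b)=O(n^{-3/2})$. ∎

### B.3 The quadratic term

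Enlarging a window only strengthens the assertions to be proved. We therefore assume from now on that $M_n\le\log n$ and $\delta_n\ge n^{-3/4}$.

**Lemma B.2.** Let $f$ be bounded, and let $0\le\chi\le1$ be a function that may depend on $n$. Suppose that $|\beta_b|+|b\,\partial_b\beta_b|\le Cb^{3/2}$ on $\{\chi>0\}$ for $b\in R_n$. Then $W(b)=n^{-1}\sum_i\chi(X_i)d_i^2$ satisfies, uniformly on $R_n$,

$$W(b)=\frac{n-2}N\int\chi\beta_b^2\,dF+\frac1N\iint\chi(x)h\Big(\frac{x-y}b\Big)^2dF(y)\,dF(x)+o_p(n^{-1/2}b^2).$$

**Proof.** Write $h_b=h(\cdot/b)$. Then $W=\frac{n-2}NU_3+\frac1NU_2$, where $U_3$ and $U_2$ are U-statistics with kernels $\chi(x)h_b(x-y)h_b(x-y')$ and $\chi(x)h_b(x-y)^2$. The two displayed terms are its mean.

The conditional expectations of the first kernel given one, two and three arguments have second moments $O(b^5)$, $O(b^3)$ and $O(b^2)$. For the second kernel the corresponding orders are $O(b^2)$ and $O(b)$. The variance formula of Hoeffding (1948) gives, for $nb\ge1$,

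$$\operatorname{Var}W(b)\le C\frac{b^4}n\Big(b+\frac1{nb}\Big).$$

The same bound holds for $b\,\partial_bW$, because this operation replaces one factor $h(z)$ by $-zk(z)$.

Put $Z=\sqrt n\,b^{-2}(W-EW)$. The Sobolev inequality in the variable $\log b$ gives

$$E\sup_{R_n}Z^2\le C\int_{R_n}E\{Z^2+(b\,\partial_bZ)^2\}\frac{db}b\le C(\delta_n+M_n^{-1})\to0 .\qquad∎$$

Both $h(z)$ and $zk(z)$ are odd almost everywhere. The hypothesis on $\beta_b$ therefore holds everywhere if $f\in\mathcal C^{1/2}$, and on $\{F\in J\}$ under Assumption 3(ii).

**Lemma B.3.** If $f\in\mathcal C^{1/2}$ and $\chi$ is continuous on $[0,1]$, then $b^{-2}\int\chi T_b\to\int\chi g$ in probability, uniformly over any window.

**Proof.** We may assume that $\chi\ge0$. Lemma B.2 gives $n^{-1}\sum d_i^2=o_p(b^2)$ uniformly. By (B.3), we may therefore replace $T_b$ by $\bar T_b$.

Consider $U(b)=N^{-1}\sum_j\chi(F(X_{(j)}))S_j$. By the Glivenko–Cantelli theorem, it differs from $\int\chi\bar T_b$ by $o_p(1)\int\bar T_b$. The case $\chi=1$ will show that this error is negligible.

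Now $U(b)$ is $(n-2)/N$ times a U-statistic with kernel

$$\chi(F(x))\,\mathbf 1\{y<x<y'\}\,\bar K((y'-y)/b),$$

plus $1/N$ times a U-statistic of order two arising from $y=x$. Its mean is $b^2(\int\chi g+o(1))+O(b/n)$. Its variance is at most

$$C(b^4/n+b^3/n^2+b^2/n^3+b/n^4)\le Cb^4/n.$$

Apply Chebyshev's inequality at the $O(\log n)$ points of a geometric grid of ratio $1+\eta$. Interpolate using the monotonicity of $U$, and let $\eta\to0$. ∎

## C Proofs

**Proof of Lemma 1.** It suffices to show that, for each fixed $M$, the error exceeds some $c_M>0$ simultaneously for all $b\notin[M/n,1/M]$, with probability tending to one. One can then let $M$ grow slowly.

For $b\ge1/M$, compare Fourier transforms at a point $t\ne0$ where that of $f$ is non-zero. The claim follows because the Fourier transform $\hat k$ of the kernel satisfies $\sup_{b\ge1/M}|\hat k(bt)|<1$.

For $b\le M/n$, choose $H$ with $\int_{\{f\le H\}}f\ge1/2$. Let $\mathcal A$ be the set of points of $\{f\le H\}$ at distance greater than $zM/n$ from the sample. By Lebesgue differentiation,

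$$E\,F(\mathcal A)\to\int_{\{f\le H\}}fe^{-2zMf}\ge\tfrac12e^{-2zMH}.$$

Moving one observation changes $F(\mathcal A)$ by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. On the other hand, $\int_{\mathcal A}\hat f\le2\bar K(z)\le Ce^{-cz^2}$. Take $z$ large. ∎

**Proof of Lemma 2.** On $\mathcal E_n$ and for large $n$, (B.7) and Lemma A.1 permit the choice $\nu_i=(c_0/e)\mathbf 1\{F(X_{(i)})\in J\}$ in (B.6). Lemma B.2 then gives

$$Q(b)\ge\Big(\frac{c_0}{2e}-o(1)\Big)\Big(B(b)+\frac{Db}n\Big)-Cn^{-2}-o_p(n^{-1/2}b^2).$$

Also $Q(0)\le n^{-2}\int\psi$ and $\Lambda(0)=0$. Use (B.4) and Lemma B.1(b), noting that $2e<6$ and that $n^{-2}=o(b/n)$ on a window. ∎

**Proof of Theorem 2(a).** For $1/2\le s<1$ and $\theta>0$, consider the Weierstrass-type perturbation

$$f(x)=\phi(x)\Big(1+\theta\sum_{j\ge j_0}2^{-js}\sin(2^jx)\Big).\tag{C.1}$$

Fix a smooth non-zero function $\xi\ge0$ whose support is a compact set mapped by $\Phi$ into the interior of $J$. The series is odd and Hölder of order $s$, and it tends uniformly to zero as $j_0\to\infty$. For large $j_0$, therefore, $f\in\mathcal C^s$, $1/2\le f/\phi\le3/2$, and $F$ maps the support of $\xi$ into $J$. We claim that

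$$\liminf_{b\to0}B(b)/b^{2+2s}\ge c\theta^2,\tag{C.2}$$

with $c$ independent of $\theta$ and $j_0$.

Choose $j$ so that $t=2^jb\in[1,2)$, and put $\xi_b(y)=\int h(z)e^{\mathrm itz}\xi(y+bz)\,dz$. Then

$$\int\beta_b(x)\xi(x)e^{\mathrm i2^jx}dx=b\int f(y)\xi_b(y)e^{\mathrm i2^jy}dy=\frac{\mathrm i}2\theta b2^{-js}\int\phi\xi_b+O(b^2).$$

To obtain the second equality, insert (C.1). The frequencies $2^j$ and $2^j\pm2^l$ all have modulus at least $2^{j-1}$, except for $2^j-2^j$. They can be integrated by parts, because $(\phi\xi_b)'$ is bounded in $L^1$ and the coefficients are summable.

Next, $\int h(z)e^{\mathrm itz}dz=\mathrm i(\hat k(t)-1)/t$. Hence

$$\Big|\int\phi\xi_b\Big|=\frac{1-\hat k(t)}t\int\phi\xi+O(b),$$

which is bounded away from zero for $t\in[1,2]$ and small $b$. The Cauchy–Schwarz inequality and $f\ge\phi/2$ prove (C.2).

Take $s=1/2$. The bounds on $f/\phi$ give $D\ge c$ and (B.9), with constants independent of $\theta$ and $j_0$. Thus $|A|\le C$ uniformly in these parameters. For small $b$, (C.2) implies

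$$B(b)+Db/n\ge c\theta n^{-1/2}b^2.$$

Choose first $\theta$ and then $j_0$ large. By Lemma 2, $\omega^2(b)>\omega^2(0)$ throughout any window, with probability tending to one. ∎

**Proof of Theorem 2(b) and (c).** By Lemma 2, it suffices to obtain $A<0$.

In (b), there is a point $u\in(0,1)$ at which $w$ jumps upwards or near which $w'>0$. Let

$$f(x)=(1-p)\phi(x)+p\sigma^{-1}\phi((x-m)/\sigma),\qquad(1-p)\Phi(m)+p/2=u .$$

As $\sigma\to0$, $\sigma f(F^{-1}(v))$ converges to $\phi(\Phi^{-1}(\frac12+\frac{v-u}p))$ when $|v-u|<p/2$, and to zero otherwise. Applying (B.9) to each normal component bounds it by $C\tau(v)^{1/3}$, uniformly in $\sigma\le1$. Hence

$$\sigma^2A\to-\frac{\mu_2}4\int_{|v-u|<p/2}\phi\Big(\Phi^{-1}\Big(\frac12+\frac{v-u}p\Big)\Big)^2dw(v),$$

which is negative for small $p$. If $\psi$ is bounded, then $w$ tends to zero at both endpoints without vanishing identically. It therefore cannot be monotone.

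In (c), $g(v)=\mu_2(1-v)^2/4$, while $w$ has compact support in $(0,1)$ and integral zero. Therefore

$$A=\int wg'=-\frac{\mu_2}4\int(1-2v)w(v)\,dv<0.\qquad∎$$

**Proof of Theorem 2(d).** *Cauchy data.* Let $\sigma=X_{(2)}-X_{(1)}$. Then $\sigma/n$ converges in distribution to a strictly positive variable. Since $u=L_n(V_{(1)})\le3\bar K(\sigma/b)$, integration over $u\le t\le1/(2n)$ in the variable $t=L_n(v)$ gives

$$\omega^2(b)\ge\frac1{4n^2}\log\frac1{2nu}\ge c\Big(\frac\sigma{nb}\Big)^2-o(1).$$

This diverges in probability uniformly on any window, whereas $\omega^2(\infty)=2\log2-1$.

*Uniform data.* Let $f=\mathbf 1_{[0,1]}$ and $b_0=M_n^{1/4}/n$. We show that $b_0$ beats all of $R_n$.

The variable $X_{(i+m)}-X_{(i)}$ is distributed as $X_{(m)}$, and $S_j$ contains at most $m$ pairs whose ranks differ by $m$. Thus, for $b\ge1/n$,

$$E\,T_b(v)\le\frac1{nN}\int_0^\infty k(z)\,E\{nF_n(bz)\}^2dz\le Cb^2.\tag{C.3}$$

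Together with (B.1), this gives $E\int T_b\tau^{-3/2}\le Cb^{3/2}$. Summing over $b=2^jb_0$, and using (B.5) and the monotonicity of $T_b$, we obtain

$$E\sup_{b_0\le b\le\delta_n}n^{-1/2}b^{-2}|\Lambda(b)|\le C(nb_0)^{-1/2}\to0 .$$

Fix $z_0>0$ with $\bar K(z_0)>0$. Then $V_{(1)}\ge\bar K(z_0)(nF_n(z_0b)-1)/N$. Chebyshev's inequality on the same dyadic grid, and symmetry, show that with probability tending to one

$$cb\le V_{(1)}\le V_{(n)}\le1-cb\qquad\text{for all }b\in[b_0,\delta_n].\tag{C.4}$$

As $\psi_n\asymp1/\tau$, it follows that $Q(b)\ge cb^2$. Hence, uniformly on this range,

$$\omega^2(b)-\kappa_n=(1+o_p(1))Q(b).\tag{C.5}$$

To bound $Q(b_0)$, put $y=v-G_b(v)$. Integrating $G_0-G_b$ between $v-y$ and $v$, and using the monotonicity of $G_b$ and $T_b\ge0$, gives $T_b(v)\ge y^2/2-|y|/n$. Thus $y^2\le4T_b(v)+4n^{-2}$. Use (C.3) on $[1/n,1-1/n]$ and (C.4) on its complement to obtain

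$$Q(b_0)=O_p(M_n^{1/2}n^{-2}\log n).$$

By (C.5), it remains to prove that $Q(b)\ge cM_nn^{-2}\log n$ throughout $R_n$, with probability tending to one. For $b\ge n^{-3/4}$ this follows from $Q(b)\ge cb^2$.

On the window $[M_n/n,n^{-3/4}]$, apply Lemma B.2 with

$$\chi(x)=n^{-1/4}x^{-1}\mathbf 1\{n^{-1/4}\le x\le1/2\}.$$

Its hypothesis holds because $f$ is constant within distance $b^{1/3}$ of these points and $k$ has sub-Gaussian tails. On $\mathcal E_n$, $\chi(X_{(i)})>0$ implies that $t_i,V_{(i)}\le3X_{(i)}$ for large $n$. We may therefore take $\nu_i=cn^{1/4}\chi(X_{(i)})$ in (B.6). This yields

$$Q(b)\ge c\frac{b\log n}n-o_p(n^{-1/4}b^2)-O_p(n^{-2}\log n).$$

Both error terms are negligible relative to the first term, which is at least $cM_nn^{-2}\log n$. ∎

**Proof of Theorem 1.** For necessity, $\psi_{0,0}$ is excluded by the Cauchy example. If $\epsilon>0$ or $\alpha>1/2$, then $w$ tends to zero at both endpoints and Theorem 2(b) applies. The case $s\le1/2$ is excluded by Theorem 2(a).

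Now let $\epsilon=0$ and $0<\alpha\le1/2$. Then $w$ is a positive multiple of $(1-2v)\tau^{\alpha-1/2}$, whose derivative is strictly negative. Hence $A>0$. We work on $\mathcal E_n$.

For the upper bound, let $f\in\mathcal C^{1/2}$ and choose $u$ with $g(u)>0$. Since $\psi_n\ge e^{-1}$,

$$\omega(b)\ge c\int|G_b-L_n|\ge c\{T_b(u)-Cn^{-1/2}\}.$$

Take $M$ large. By Lemma B.1(a) and monotonicity, the right side eventually exceeds $\omega(0)=O(n^{-1/2})$ for all $b\ge Mn^{-1/4}$.

For the lower bound, let $f\in\mathcal C^s$ with $s>1/2$, and put $b_*=\eta n^{-1/(4s)}$. Since $\sqrt n\,b_*$ grows like a power of $n$, (B.7) gives

$$Q(b_*)\le C(b_*^{2+2s}+b_*\ell+\ell^2)=(C\eta^{2s}+o(1))\,n^{-1/2}b_*^2 .$$

For small $\eta$, (B.4) and Lemma B.1(b) imply that, eventually,

$$\omega^2(b_*)-\kappa_n\le-An^{-1/2}b_*^2,\qquad\inf_{b\le b_*/2}\omega^2(b)-\kappa_n\ge-(A/2+o(1))\,n^{-1/2}b_*^2 .$$

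Hence $\hat b_\psi>b_*/2$, and consistency follows.

For $s=1$ the two bounds have the same order. For $1/2<s<1$, take the density (C.1). Since $\omega^2(\hat b_\psi)\le\omega^2(0)$, Lemma 2 and (C.2) force $\hat b_\psi^{\,2s}\le Cn^{-1/2}$ with probability tending to one. ∎

**Proof of Theorem 3.** In both cases $q_n$ converges to a vector $q$ of polynomials, $q_n'\to q'$ boundedly, and $\Omega_0\to\int qq^{\mathsf T}$. Since $\int q_ndL_n=0$, Lemma A.1 gives

$$\sqrt n\,\gamma_0=-\sqrt n\int q_n'(G_0-L_n)\to\int q\lambda'.$$

Put $\theta_n=\sqrt n\,\Omega_0^{-1}\gamma_0$ and $p_n=\theta_n^{\mathsf T}q_n$. As $\lambda'$ is symmetric about $1/2$, in both cases

$$p_n\to p=\rho_2\int\rho_2\lambda'+\rho_4\int\rho_4\lambda'.$$

The function $\lambda'$ is a positive multiple of $(\tau^{3/2})''$, so the two coefficients are proportional to $\int\rho_j''\tau^{3/2}$. With $x=2v-1$, we have $\rho_2''=12\sqrt5$ and $\rho_4''=90(7x^2-1)$. The mean of $x^2$ under the normalised weight $\tau^{3/2}$ is $1/6$. It follows that

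$$p''(v)=c\{15(2v-1)^2-1\},\qquad c>0.$$

The hypothesis of the theorem is therefore equivalent to $\int p''g<0$.

By (B.2), $\Omega_b-\Omega_0=O(\int T_b)$. Hence $\Omega_b$ is positive definite throughout a window with probability tending to one. Completing the square gives

$$\mathcal S(b)\ge2n^{-1/2}\theta_n^{\mathsf T}\gamma_b-n^{-1}\theta_n^{\mathsf T}\Omega_b\theta_n,$$

with equality at $b=0$. Using (B.2) again,

$$\mathcal S(b)-\mathcal S(0)\ge-2n^{-1/2}\int p_n''T_b-Cn^{-1}\int T_b .$$

For CUE-4, $p_n''\to p''$ uniformly. For NSm-4, $p_n=\tilde p_n\circ L_n$ with polynomials $\tilde p_n\to p$, so that

$$p_n''=\tilde p_n''(L_n)\,l_n^2+\tilde p_n'(L_n)\,l_n'.$$

By Lemma A.1 this converges to $p''$ locally uniformly on $(0,1)$. It is also uniformly bounded above. Indeed, $p'(0)<0<p'(1)$ and $l_n$ is symmetric and unimodal, so the second term is non-positive near both endpoints.

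In either case there is a continuous $\chi$ with $\int\chi g<0$ and $p_n''\le\chi$ a.e. for all large $n$. Lemma B.3 now shows that $\mathcal S(b)>\mathcal S(0)$ throughout any window, with probability tending to one.

For the kurtotic mixture, $f^3/\int f^3$ is a mixture of centred normal densities with precisions $P=3,102,201,300$. The weights are proportional to $1,15,75,125$ divided by the respective $\sqrt P$, and equal $0.0396$, $0.1019$, $0.3631$ and $0.4953$ to four decimals. For $Y\sim N(0,1/P)$, the normal orthant formula gives

$$E\{(2\Phi(tY)-1)(2\Phi(t'Y)-1)\}=\frac2\pi\arcsin\frac{tt'}{\sqrt{(P+t^2)(P+t'^2)}} .$$

Taking $t,t'\in\{1,10\}$, the four means of $(2F-1)^2$ are $0.311$, $0.059$, $0.037$ and $0.027$ to three decimals. Their weighted average is below $0.046<1/15$. ∎

**Proof of Theorem 4.** (a) Choose $u\in(0,1)$ with $\zeta''(u)\ne0$, and let

$$f(x)=\tfrac1{36}|x|^{-5/6}\log(1/|x|)\,\big\{u\mathbf 1_{(-1,0)}(x)+(1-u)\mathbf 1_{(0,1)}(x)\big\}.$$

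This density lies in $L^p$ for $1\le p<6/5$, and $F(0)=u$.

Work on $\mathcal E_n$ with $b\in R_n$, and fix $z_0>0$ with $\bar K(z_0)>0$. The interval $[0,z_0b]$ contains at least $cnb^{1/6}\log(1/b)$ observations. Each triple of them contributes at least $\bar K(z_0)/(nN^2)$ to $\int\bar T_b$. By (B.3),

$$\int T_b\ge cb^{1/2}\log^3(1/b).$$

For fixed $\eta>0$ and $|v-u|\ge\eta$, the point $X_{(nG_0(v))}$ stays away from zero. There (B.8) and the tail bound on $k$ give $T_b(v)\le C(b^2+\ell^2)$. The mass of $T_b$ therefore concentrates at $u$, uniformly on the window. For large $n$,

$$\Big|\int\zeta''T_b\Big|\ge cb^{1/2}\log^3(1/b)\ge cn^{-1/2}\log^3n .$$

Since $\int\zeta\,d(G_0-L_n)=O(n^{-1/2})$, (B.2) and (1) imply $P(\hat b\in R_n)\to0$.

(b) By (B.2) and Lemma A.1, the equation is $2\int T_b=\Delta_n$, where

$$\Delta_n=\int(v-\tfrac12)^2\,d(G_0-L_n)\sim n^{-1/2}\int(1-2v)\lambda(v)\,dv>0 .$$

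A solution exists for large $n$ by continuity. For fixed $b>0$, the law of large numbers for U-statistics gives $\int\bar T_b$ a positive limit. By (B.3) and monotonicity, $\hat b\to0$ in probability.

Let $\Gamma(r)$ be the probability that $X_1,X_2,X_3$ have range at most $r$. Put $I_m=[mr,(m+1)r)$ and $y_m=\int_{I_m}f^{6/5}$. Hölder's inequality gives

$$\Gamma(r)\le8\sum_mF(I_m)^3\le8r^{1/2}\max_my_m^{3/2}\sum_my_m .$$

Thus $r^{-1/2}\Gamma(r)$ is bounded and tends to zero with $r$. For every fixed $M$,

$$E\int T_{M/n}\le E\int\bar T_{M/n}\le\frac Cn+\int_0^\infty k(z)\,\Gamma(Mz/n)\,dz=o(n^{-1/2}).$$

Markov's inequality and monotonicity give $P(\hat b\le M/n)\to0$. ∎
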